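# A second moment proof of uniform convergence on compact sets for a fuzzy set density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Fajardo, Ríos and Rodríguez on the uniform convergence of a fuzzy set density estimator based on an i.i.d. sample. Its only probabilistic ingredients are the mean and variance of a binomial variable. The uniform error on a compact set tends to zero in mean square when the density is continuous at each point of that set, the thinning function is compactly supported and almost everywhere continuous, and the bandwidth satisfies $b_n\to0$ and $nb_n^2\to\infty$. These assumptions are weaker than the original ones. We also prove the two pointwise theorems of the same authors under their original conditions.

*Key words and phrases.* Density estimation, fuzzy set, thinned point process, uniform consistency, integrated variance.

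## 1 Introduction

Several methods are available for proving that a kernel density estimator with bandwidth $b_n$ converges uniformly; see the survey of Wied and Weißbach (2012). Parzen (1962) used Fourier inversion and second moments, assuming $nb_n^2\to\infty$. Nadaraya (1965) reduced the problem, for kernels of bounded variation, to the uniform error of the empirical distribution function. Bertrand-Retali (1978) and Devroye and Wagner (1980) treated Riemann integrable kernels when $nb_n/\log(n)\to\infty$. Giné and Guillou (2002) and Einmahl and Mason (2005) obtained sharp rates from entropy bounds and Talagrand's inequality. Recently, Portier (2026) dispensed with concentration inequalities and entropy integrals, while keeping symmetrization and shatter coefficients.

The fuzzy set estimator of Falk and Liese (1998) counts the observations that survive a random thinning. For a particular case of it, Fajardo, Ríos and Rodríguez (2012) proved pointwise almost sure convergence, asymptotic normality and uniform convergence in probability on a compact interval. Its integrated mean square error was later studied by Fajardo (2014). The uniform theorem is the principal difficulty of the 2012 paper. Its proof uses Talagrand's inequality, symmetrization, a maximal inequality for Rademacher averages, Sauer's lemma, duality for Vapnik–Chervonenkis (VC) classes, and a passage from a countable set to the whole interval.

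Here we prove the uniform theorem, under weaker assumptions, without any of these tools. We enlarge and shrink the thinning function slightly. An error of the estimator at a single point then forces an error of one of the two modified estimators throughout an interval of length proportional to $b_n$. Hence, up to a small bias, the squared uniform error is at most a multiple of $1/b_n$ times an integrated squared fluctuation. The mean of that integral is $O(1/(nb_n))$, and the theorem follows. No discretization, union bound or exponential inequality is needed.

The ideas involved have precedents. Local upper and lower envelopes belong to the bracketing method of Wald (1949), Blum (1955) and DeHardt (1971), where they are combined with a finite cover. Bounding a supremum by an integral and then computing second moments is the plan of Parzen (1962), whose proof is the closest in spirit to ours. He needs an integrable Fourier transform, which the discontinuous summands of the fuzzy set estimator do not have. Nadaraya's method can be adapted when the thinning function is unimodal, because the estimator then counts random intervals that cover a point. That route, however, leaves the control of the supremum to a result such as the inequality of Dvoretzky, Kiefer and Wolfowitz (1956). Our contribution is to combine the envelopes with an integral, so that no uniform result has to be quoted.

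Section 2 recalls the estimator and computes its moments. Section 3 states the three theorems, together with an almost sure complement to the uniform one. The proofs are collected in the Appendix.

## 2 The fuzzy set estimator and its moments

Let $X_1,X_2,\dots$ be i.i.d. real random variables with density $f$. Let $V_1,V_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of the $X_i$. Fix bandwidths $b_n>0$ and a Borel thinning function $\varphi:\mathbb R\to[0,1]$ with $0<m=\int\varphi(u)\,du<\infty$. Put $a_n=mb_n$.

**Definition 1.** For an integrable Borel function $\psi:\mathbb R\to[0,1]$, let

$$T_n^{\psi}(t)=\frac1{na_n}\sum_{i=1}^n\mathbb 1\left\{V_i\le\psi\left(\frac{X_i-t}{b_n}\right)\right\},\qquad t\in\mathbb R.$$

The fuzzy set estimator of $f$ is $\hat\vartheta_n=T_n^{\varphi}$. The normalization $a_n$ is the same for every $\psi$.

The sum above is binomial, with $n$ trials and success probability $\int\psi((y-t)/b_n)f(y)\,dy$. The variance of a binomial variable is at most its mean, so

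$$\mathbb E[T_n^\psi(t)]=\frac1m\int\psi(u)f(t+b_nu)\,du,\qquad \operatorname{Var}[T_n^\psi(t)]\le\frac{\mathbb E[T_n^\psi(t)]}{na_n}.\tag{2.1}$$

Integrating in $t$ and using $\int f=1$ gives

$$\int_{\mathbb R}\operatorname{Var}[T_n^\psi(t)]\,dt\le\frac{\int\psi(u)\,du}{m^2\,nb_n}.\tag{2.2}$$

## 3 Main results

We keep the labels that Fajardo, Ríos and Rodríguez (2012) gave to their conditions. The first four are used at a fixed point $x_0$.

(C1) $f$ is of class $C^2$ near $x_0$.

(C2) $b_n\to0$ and $nb_n/\log(n)\to\infty$.

(C3) $\varphi$ is even, vanishes outside $[-B,B]$ for some $B>0$, and is continuous and positive at $0$.

(C4) $nb_n^5\to0$.

Their uniform theorem assumes (C3) and the following.

(C5) $\varphi$ is monotone on $(0,\infty)$.

(C6) $b_n\to0$ and $nb_n^2/\log(n)\to\infty$.

(C7) $f$ has two continuous derivatives on $[-B,B]$.

Our proof needs less of $\varphi$ and $f$.

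(C8) $\varphi$ vanishes outside $[-B,B]$ for some $B>0$ and is continuous almost everywhere.

(C9) $K\subset\mathbb R$ is nonempty and compact, and $f:\mathbb R\to[0,\infty)$ is continuous at each point of $K$.

We write

$$D_n=\sup_{x\in K}|\hat\vartheta_n(x)-f(x)|.$$

Theorems 1 and 2 and the last assertion of Theorem 3 are the three results of the 2012 paper.

**Theorem 1.** *If* (C1)–(C3) *hold, then $\hat\vartheta_n(x_0)\to f(x_0)$ almost surely.*

**Theorem 2.** *If* (C1)–(C4) *hold, then $\sqrt{na_n}\,(\hat\vartheta_n(x_0)-f(x_0))$ converges in law to $N(0,f(x_0))$, where $N(0,0)$ is the unit mass at zero.*

**Theorem 3.** *If* (C8) *and* (C9) *hold, $b_n\to0$ and $nb_n^2\to\infty$, then $\mathbb E[D_n^2]\to0$. In particular,* (C3) *and* (C5)–(C7) *imply*

$$\sup_{x\in[-B,B]}|\hat\vartheta_n(x)-f(x)|=o_{\mathbb P}(1).$$

**Remark 1.** In (C7), $f$ is differentiable as a function on $\mathbb R$, so it is continuous from both sides at $\pm B$. The original statement requires this reading. Indeed, if $f=(2B)^{-1}\mathbb 1_{[-B,B]}$, then (2.1), (C3) and (C6) give $\hat\vartheta_n(B)\to f(B)/2$ in probability.

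**Remark 2.** On a complete probability space $D_n$ is measurable, by the projection theorem. The proofs do not depend on this fact. They bound $D_n$ by measurable variables, and so apply equally to outer expectations and probabilities.

Replacing the square by an exponential in the proof of Theorem 3 gives the following complement. Its bandwidth condition and rate are the ones familiar from kernel estimation.

**Theorem 4.** *If* (C2), (C8) *and* (C9) *hold, then $D_n\to0$ almost surely. If, in addition,* (C3) *and* (C5) *hold and $f$ is of class $C^2$ on an open set containing $K$, then*

$$D_n=O\left(b_n^2+\sqrt{\frac{\log(n)}{nb_n}}\right)\qquad a.s.$$

## Appendix: Proofs

The letter $C$ denotes constants that depend only on $\varphi$, $B$, $f$ and $K$. The proof of Theorem 3 relies only on (2.1) and (2.2), and can be read first.

**Proof of Theorem 1.** Let $S$ be binomial $\mathcal B(n,p)$ and $|\lambda|\le1$. The inequalities $1+z\le e^z$ and $e^\lambda-1-\lambda\le\lambda^2$ give the standard Chernoff estimate

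$$\mathbb E[e^{\lambda(S-np)}]=e^{-\lambda np}\big(1+p(e^\lambda-1)\big)^n\le e^{\lambda^2np}.$$

Using both signs of $\lambda$, we see that any $T=T_n^\psi(t)$ with $\mathbb E[T]\le L$ satisfies

$$\mathbb E\big[e^{\lambda na_n|T-\mathbb E[T]|}\big]\le2e^{\lambda^2na_nL},\qquad0\le\lambda\le1.\tag{A.1}$$

Since $\varphi$ has compact support and $f$ is continuous at $x_0$, (2.1) gives $\mu_n:=\mathbb E[\hat\vartheta_n(x_0)]\to f(x_0)$. Choose $L>\sup_n\mu_n$. For $0<\epsilon\le2L$, Markov's inequality and (A.1) with $\lambda=\epsilon/(2L)$ yield

$$\mathbb P\big(|\hat\vartheta_n(x_0)-\mu_n|>\epsilon\big)\le2e^{-\epsilon^2na_n/(4L)}.$$

By (C2), the right side is eventually at most $2n^{-2}$. The Borel–Cantelli lemma gives the result. □

**Proof of Theorem 2.** Keep the notation $\mu_n$ and put $s_n=\sqrt{na_n}$, which tends to infinity. Since $\int u\varphi(u)\,du=0$, Taylor's formula in (2.1) gives, for large $n$,

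$$|\mu_n-f(x_0)|\le\frac{B^2b_n^2}{2}\sup_{|y-x_0|\le Bb_n}|f''(y)|.\tag{A.2}$$

Hence $s_n(\mu_n-f(x_0))\to0$ by (C4).

The variable $s_n(\hat\vartheta_n(x_0)-\mu_n)$ is a sum of $n$ independent copies of $Y_n=(\xi_n-p_n)/s_n$, where $\xi_n$ is Bernoulli with parameter $p_n=a_n\mu_n\to0$. We have

$$\mathbb E[Y_n]=0,\qquad n\mathbb E[Y_n^2]=\mu_n(1-p_n)\to f(x_0),\qquad n\mathbb E[|Y_n|^3]\le\frac{n\mathbb E[Y_n^2]}{s_n}\to0.$$

Therefore, for each real $\theta$,

$$\big(\mathbb E[e^{i\theta Y_n}]\big)^n=\left(1-\frac{\theta^2f(x_0)}{2n}+o\left(\frac1n\right)\right)^n\to e^{-\theta^2f(x_0)/2}.$$

Lévy's continuity theorem completes the proof, including the case $f(x_0)=0$. □

**Proof of Theorem 3.** Fix $\delta\in(0,1]$ and set

$$\varphi_-(u)=\inf_{|v-u|<\delta}\varphi(v),\qquad\varphi_+(u)=\sup_{|v-u|<\delta}\varphi(v),\qquad\eta(\delta)=\int(\varphi_+-\varphi_-)\,du.$$

The functions $\varphi_\pm$ are semicontinuous, hence Borel. They vanish outside $[-B-1,B+1]$ and satisfy $0\le\varphi_-\le\varphi\le\varphi_+\le1$. By (C8) and dominated convergence, $\eta(\delta)\to0$ as $\delta\to0$.

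Write $T_\pm=T_n^{\varphi_\pm}$ and $Z_\pm=T_\pm-\mathbb E[T_\pm]$. Let $x\in K$ and $|t-x|<\delta b_n$. The numbers $(X_i-x)/b_n$ and $(X_i-t)/b_n$ differ by less than $\delta$, so

$$T_-(t)\le\hat\vartheta_n(x)\le T_+(t).\tag{A.3}$$

Moreover, by (2.1),

$$\mathbb E[T_\pm(t)]-f(x)=\frac1m\int\varphi_\pm(u)\big(f(t+b_nu)-f(x)\big)\,du+\frac{f(x)}m\int(\varphi_\pm-\varphi)\,du.$$

Let $\beta_n$ be the supremum of $|\mathbb E[T_\pm(t)]-f(x)|$ over both signs and all such pairs $(x,t)$. The last identity shows that

$$\beta_n\le C\big(\omega_n+\eta(\delta)\big),\qquad\text{where}\quad\omega_n=\sup_{x\in K,\ |y-x|\le(B+2)b_n}|f(y)-f(x)|.\tag{A.4}$$

Here $\omega_n\to0$, because $b_n\to0$ and $f$ is continuous at each point of the compact set $K$.

From (A.3) we obtain

$$|\hat\vartheta_n(x)-f(x)|\le\beta_n+\max\{|Z_-(t)|,|Z_+(t)|\}\quad\text{for every }t\in(x-\delta b_n,x+\delta b_n).\tag{A.5}$$

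Square this inequality, average over $t$ in that interval, and enlarge the domain of integration to $\mathbb R$. The resulting bound does not depend on $x$, so

$$D_n^2\le2\beta_n^2+\frac1{\delta b_n}\int_{\mathbb R}\big(Z_-(t)^2+Z_+(t)^2\big)\,dt.$$

Taking expectations, Tonelli's theorem, (2.2) and (A.4) give

$$\mathbb E[D_n^2]\le C\big(\omega_n+\eta(\delta)\big)^2+\frac{4(B+1)}{m^2\,\delta\,nb_n^2}.$$

Letting $n\to\infty$ and then $\delta\to0$ proves that $\mathbb E[D_n^2]\to0$.

For the last assertion, (C3) and (C5) imply (C8), since a monotone function has at most countably many discontinuities. Condition (C7) implies (C9) with $K=[-B,B]$, and (C6) implies the bandwidth assumptions. Convergence in mean square implies convergence in probability. □

**Proof of Theorem 4.** We use the notation of the preceding proof with $\delta=1/n$. This is allowed because (A.3)–(A.5) hold for every $\delta\in(0,1]$, with $C$ independent of $\delta$.

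Let $K_n=\{t:\operatorname{dist}(t,K)<\delta b_n\}$. For large $n$, the Lebesgue measure of $K_n$ is at most $C$. Also, by (A.4), $\mathbb E[T_\pm(t)]\le L$ on $K_n$ for some $L>0$ independent of $n$. Exponentiating (A.5) before averaging gives, for $0<\lambda\le1$,

$$e^{\lambda na_n(D_n-\beta_n)}\le\frac n{2b_n}\int_{K_n}\big(e^{\lambda na_n|Z_-(t)|}+e^{\lambda na_n|Z_+(t)|}\big)\,dt.$$

Put $\epsilon_n=4\sqrt{L\log(n)/(na_n)}$, which tends to zero by (C2), and take $\lambda=\epsilon_n/(2L)$. For large $n$, Markov's inequality and (A.1) yield

$$\mathbb P(D_n>\beta_n+\epsilon_n)\le\frac{Cn}{b_n}\,e^{-\epsilon_n^2na_n/(4L)}=\frac C{n^3b_n}\le\frac C{n^2}.$$

By the Borel–Cantelli lemma, almost surely $D_n\le\beta_n+\epsilon_n$ for all large $n$. Since $\beta_n\le C(\omega_n+\eta(1/n))\to0$, the first assertion follows.

Under (C3) and (C5), $\varphi(u)$ is a nonincreasing function of $|u|$. Thus

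$$\varphi(|u|+\delta)\le\varphi_-(u)\le\varphi_+(u)\le\varphi(\max\{|u|-\delta,0\}),$$

and integration gives $\eta(\delta)\le4\delta$. For large $n$, $x\in K$ and $|t-x|<\delta b_n$, it follows from (A.3) and (2.1) that

$$\big|\mathbb E[T_\pm(t)]-\mathbb E[\hat\vartheta_n(x)]\big|\le\mathbb E[T_+(t)]-\mathbb E[T_-(t)]\le C\eta(1/n)\le\frac Cn.$$

Since $f''$ is bounded near $K$, (A.2) gives $|\mathbb E[\hat\vartheta_n(x)]-f(x)|\le Cb_n^2$ uniformly on $K$ for large $n$. Hence $\beta_n\le C(b_n^2+1/n)$. As $1/n=o(\epsilon_n)$, the stated rate follows. □
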